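# The exact worst-case stability limit of event-triggered anytime control with multiple control laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered sequence-based anytime control (E-SAC) spends a random supply of processor time on plant inputs that are stored for later use. For one fixed way of combining a coarse and a fine control law, Dang, Ling and Quevedo gave a sufficient stability condition, assuming i.i.d. resources, a common Lyapunov function and no disturbances. We find the best worst-case condition that any scheduling of the laws can achieve. For finitely many laws with a common Lyapunov function and irreducible finite-state Markov resources, it is $r^*<1$, where $r^*$ is the largest of finitely many explicit spectral radii. A buffer-threshold scheduler attains every decay rate $\xi\in(r^*,1)$ with buffer size logarithmic in $1/(\xi-r^*)$, and tolerates disturbances under Lipschitz assumptions. On a scalar plant with the same constants, no scheme that applies only the given laws or the zero input attains a rate below $r^*$. The tolerable open-loop growth can exceed the earlier bound by an arbitrarily large factor. We also treat laws with separate, mutually comparable Lyapunov functions that share an open-loop bound. The resulting sufficient condition is independent of the comparison constant, and coincides with $r^*<1$ when the cost of each law divides every possible processor supply.

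## I. Introduction

A controller that shares its processor with other tasks cannot count on the same computing time at every sample. Anytime controllers are designed to use whatever time they receive. Early designs reduce the controller order [1] or switch among controllers of different complexity [2].

Sequence-based anytime control [3] uses spare time to compute future inputs and stores them in a buffer. It has been analysed with event-triggered measurements [4], with Markovian processor availability and process noise [5], and with two buffers and fading channels [6]. These works use one control law and derive sufficient stability conditions for prescribed algorithms.

A cheap coarse law and an expensive fine law were combined in [7]. Dang, Ling and Quevedo [8] modelled the resulting loop as an event-triggered Markov jump system. Their main theorem gives stochastic stability when $\Phi\Pi$ is Schur stable, where $\Pi$ is the transition matrix of the buffer contents and the diagonal matrix $\Phi$ holds the Lyapunov gains. They note that necessary conditions are lacking and that a common Lyapunov function may be restrictive. Processor scheduling, Markovian availability and process noise are among the topics they leave open.

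This note addresses these questions. With a common Lyapunov function, we identify the exact worst-case stability limit over all admissible schedulers, and construct a scheduler that approaches it with a logarithmic buffer (Theorem 2). In the i.i.d. case with outages, this buffer order is necessary unless buffering cannot improve the rate at all. We then replace the common Lyapunov function by comparable ones, one for each law (Theorem 3). The scheduler uses the same laws and processing budget as [8], but in general a longer buffer.

Several ingredients have precedents. Choosing quality from buffer occupancy is established practice in video streaming [9], [10]. Our criterion is a risk-sensitive cost [11], and threshold policies for a risk-sensitive queue appear in [12]. Exponential Lyapunov functions on a partitioned buffer give logarithmic trade-offs for average utility in [13]. Slow switching is the standard remedy for the lack of a common Lyapunov function [14].

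Section II states the problem and Section III introduces the scheduler. Section IV proves a general stability criterion, from which Section V derives the main results. Section VI gives examples and Section VII concludes. Longer proofs are in the Appendix.

*Notation:* $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $|x|$ for the Euclidean norm, $\operatorname{spr}M$ for the spectral radius, $\mathbf 1$ for the all-ones vector and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. For $a\in\mathbb N_0^L$, $\#a=\sum_ja_j$. Vector inequalities are entrywise, and all maps are Borel measurable.

## II. Review: E-SAC schemes and the scheduling problem

Consider the plant
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb U,\tag{1}$$
where $0\in\mathbb U$. The sensor transmits when $|x_k|>d$, for a fixed $d\ge0$, and $\beta_k\in\{0,1\}$ is the indicator of this event. The filtration $\mathcal F_k$ contains the history up to time $k$, including $x_k$ and the resource state $s_k$ below.

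**Assumption 1 (Resources).** The process $s_k$ takes values in a finite set, and $\mathbf{Pr}\{s_{k+1}=s\mid\mathcal F_k\}=P_{s_ks}$ with $P$ irreducible. The potential processor supply is $\bar N_k=n(s_k)\in\{0,\dots,N_{\max}\}$, and it is zero whenever the channel would drop a packet. The controller receives $N_k=\beta_k\bar N_k$ processing units, which cannot be saved. It knows $\beta_k$ and $N_k$, and it knows $x_k$ if $N_k>0$.

The model of [8] is the *i.i.d. case*, in which $s_k=\bar N_k$ is i.i.d. with probabilities $\pi_n=\mathbf{Pr}\{\bar N_k=n\}$.

**Assumption 2 (Control laws).** For $j=1,\dots,L$, one evaluation of the law $\kappa_j$, with the accompanying model update, costs $\eta_j\in\mathbb N$ units. There are functions $V_1,\dots,V_L$, functions $\varphi_1,\varphi_2\in\mathcal K_\infty$ and constants $\mu\ge1$ and $0<\rho_j<\alpha$ such that, for all $x,i,j$,
$$\varphi_1(|x|)\le V_j(x)\le\varphi_2(|x|),\qquad V_i(x)\le\mu V_j(x),\tag{2}$$
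$$V_j(f(x,0))\le\alpha V_j(x),\qquad V_j(f(x,\kappa_j(x)))\le\rho_jV_j(x).\tag{3}$$

Put $V=V_1$ and $\underline\rho=\min_j\rho_j$. The case $\mu=1$ is that of a common Lyapunov function. We do not require $\rho_j<1$. The quantities $\alpha,\rho_j,\eta_j,N_{\max},P,n(\cdot)$ are called the *data*.

**Assumption 3 (Disturbances).** Either $w\equiv0$, in which case we set $p=1$, or there is $p\ge1$ such that each $V_j^{1/p}$ is globally Lipschitz and $f(\cdot,u)$ is globally Lipschitz uniformly in $u$.

The loop is *stable with rate* $\xi\in(0,1)$ if, for all $k$,
$$\mathbf E V(x_k)\le C_1\xi^k\,\mathbf EV(x_0)+C_2\Big(\varphi_2(d)+\sup_t\mathbf E|w_t|^p\Big),\tag{4}$$
with $C_1,C_2$ independent of the initial condition and the disturbance. For $w\equiv0$ this is the form of the conclusion of [8, Theorem 1].

### A. Existing schemes

Let $\eta_1=1$ and $\eta_2=\eta$. Whenever $N_k>0$, algorithm $A1$ of [4] overwrites the buffer with $N_k$ coarse inputs. Algorithm $A2$ of [7], [8] overwrites it with $\lfloor N_k/\eta\rfloor$ fine inputs followed by $N_k\bmod\eta$ coarse ones. Both apply one stored input per step, apply zero if none is left, and clear the buffer when $\beta_k=0$.

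### B. Admissible schemes

A scheme is *admissible* if the following holds when $w\equiv0$. Each input $u_k$ is either an uncharged zero, or equals some $\kappa_j(x_k)$ and is charged, at cost $\eta_j$, to one instant $t\le k$. The total cost charged to $t$ is at most $N_t$. The scheme has *buffer size* $\Lambda$ if, for every $t$, at most $\Lambda$ inputs $u_k$ with $k\ge t$ are charged to instants up to and including $t$.

This class contains $A1$ and $A2$. It permits state-dependent and randomised decisions, discarding and recomputing inputs, and unlimited storage.

## III. Threshold scheduling and its jump model

### A. Prices and ladders

The allocations affordable with $n$ units form the set $\mathcal A_n=\{a\in\mathbb N_0^L:\sum_ja_j\eta_j\le n\}$. For a *price* $z\in[\underline\rho,\alpha]$, define
$$\psi(z,a)=z\prod_{j=1}^L(\rho_j/z)^{a_j},\qquad \psi^*(z,n)=\min_{a\in\mathcal A_n}\psi(z,a).\tag{5}$$
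In this accounting every time step costs a factor $z$, and every computed input of law $j$ replaces one such factor by $\rho_j$.

A *rule* $\omega$ selects $\omega(n)\in\mathcal A_n$ for each $n\le N_{\max}$. Set
$$\mathcal T_\omega(z)=\operatorname{diag}_s\{\psi(z,\omega(n(s)))\}\,P,\qquad \mathcal T(z)=\operatorname{diag}_s\{\psi^*(z,n(s))\}\,P,\tag{6}$$
$$R(z)=\operatorname{spr}\mathcal T(z),\qquad r^*=\max_{\underline\rho\le z\le\alpha}R(z).\tag{7}$$
In the i.i.d. case $\mathcal T(z)$ has rank one, and $R(z)=\sum_n\pi_n\psi^*(z,n)$.

A *ladder* consists of prices $\alpha=z_0>z_1>\dots>z_m=\underline\rho$ and rules $\omega_1,\dots,\omega_{m+1}$ with $\omega_{m+1}\equiv0$.

Each $\log\psi^*(z,n)$ is the minimum of finitely many affine functions of $\log z$. Cutting at all their breakpoints gives a ladder in which $\omega_i(n)$ attains the minimum in (5) throughout $[z_i,z_{i-1}]$, for every $n$ and $i\le m$. We call this ladder *canonical*. It does not depend on $P$. Note that $\omega_{m+1}$ attains the minimum at $z_m=\underline\rho$.

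Kingman's theorem [15] states that the spectral radius of a nonnegative matrix is log-convex in a parameter if every entry is log-convex or identically zero. Hence $R$ is log-convex in $\log z$ on each interval of the canonical ladder, and
$$r^*=\max_{0\le\ell\le m}R(z_\ell).\tag{8}$$

### B. Algorithm $A3$

Fix a ladder and positive integers $H,K,T$ with $H\le K$ and $H\mid T$. The controller keeps a first-in first-out buffer and a predicted state $\chi$. At time $k$ it proceeds as follows.

1. If $T\mid k$, clear the buffer. If $H\mid k$, set the *zone* to $i=\min\{\lfloor b/(2K)\rfloor+1,\ m+1\}$, where $b$ is the number of stored inputs.
2. If $\beta_k=0$, clear the buffer, apply $u_k=0$ and end the step.
3. If $N_k>0$ and the buffer is empty, set $\chi\leftarrow x_k$. Let $a=\omega_i(N_k)$. For $j=1,\dots,L$, repeat $a_j$ times: append $\kappa_j(\chi)$ to the buffer and set $\chi\leftarrow f(\chi,\kappa_j(\chi))$.
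4. Remove the first stored input and apply it. If there is none, apply $u_k=0$.

We call the successive intervals of length $H$ *blocks*, and those of length $T$ *frames*. At most $HN_{\max}$ inputs are added in a block, and none if it starts with $b\ge2mK$. Thus $A3$ is admissible with buffer size
$$\Lambda=2mK+HN_{\max}.$$
Clearing the buffer once per frame limits the age of the measurement behind any input.

### C. General model

We analyse the loop through the following scalar model.

**Assumption 4.** There are an adapted process $U_k\ge0$, indicators $\beta_k$, gains $\sigma_k\in[0,\bar\sigma]$, perturbations $\delta_k\ge0$ and constants $p\ge1$, $D\ge0$ such that
$$U_{k+1}\le\sigma_k^{1/p}U_k+\delta_k,\qquad U_k^p\le D\ \text{ whenever }\beta_k=0.\tag{9}$$

## IV. Stochastic stability of the general model

The following multi-step drift criterion needs no Markov structure.

**Theorem 1.** *Let Assumption 4 hold. Suppose that, for some $T\in\mathbb N$ and $\xi\in(0,1)$,*
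$$\mathbf E\Big\{\prod_{t=k}^{k+T-1}\beta_t\sigma_t\ \Big|\ \mathcal F_k\Big\}\le\xi^T\qquad\text{for all }k\in T\mathbb N_0.\tag{10}$$
*Then $\mathbf EU_k^p\le C_1\xi^k\mathbf EU_0^p+C_2(D+\sup_t\mathbf E\delta_t^p)$ for all $k$, where $C_1,C_2$ depend only on $p,T,\xi,\bar\sigma$.*

*Proof:* See Appendix A. ∎

**Remark 1.** In the jump model of [8] one has $p=1$ and $\delta_k=0$, and the left side of (10) is at most $\|(\Phi\Pi)^T\|_\infty$. Theorem 1 therefore recovers the stability result of [8], with any rate in $(\operatorname{spr}(\Phi\Pi),1)$.

## V. Stochastic stability of E-SAC schemes

### A. Bounds along the closed loop

Let $j_k$ be the index of the last law applied before time $k$, with $j_k=1$ if there is none. Put $U_k=V_{j_k}(x_k)^{1/p}$ and
$$\sigma_k=\begin{cases}\alpha&\text{if no stored input is applied at time }k,\\ \rho_j&\text{if an input of law }j=j_k\text{ is applied},\\ \mu\rho_j&\text{if an input of law }j\ne j_k\text{ is applied.}\end{cases}$$

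**Lemma 1.** *Under Assumptions 1–3, the loop with $A3$ satisfies Assumption 4 with $D=\varphi_2(d)$, $\bar\sigma=\mu\alpha$ and $\delta_k=C\sum_{t=\max(0,k-T+1)}^k|w_t|$, for a constant $C$.*

*Proof:* See Appendix B. ∎

The *nominal run* is $A3$ on the first frame with every $\beta_t$ set to $1$. Let $G_t$ be the product of its first $t$ gains, with the factors $\mu$ omitted. It is a function of $\bar N_0,\dots,\bar N_{t-1}$ alone. Define
$$\vartheta=\max_{1\le\ell\le m}z_\ell/z_{\ell-1}<1,\qquad \Gamma=\alpha(\alpha/\underline\rho)^{N_{\max}}.$$
The key estimate says that each rule need only be tested at its two adjacent prices.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that $\lambda>0$ and vectors $v_0,\dots,v_m$ with entries in $[1,\bar v]$ satisfy*
$$\mathcal T_{\omega_i}(z_\ell)^Hv_\ell\le\lambda v_\ell\tag{11}$$
*whenever $1\le i\le m+1$, $0\le\ell\le m$ and $\ell\in\{i-1,i\}$. Then*
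$$\mathbf E\{G_T\mid s_0\}\le C\big(\lambda+(m+1)\bar v\,\Gamma^H\vartheta^{K-H}\big)^{T/H},\tag{12}$$
*where $C$ does not depend on $T$ or $s_0$.*

*Proof:* See Appendix C. ∎

### B. The exact limit

For any data, the scalar plant
$$f(x,u)=\alpha x+u,\qquad\kappa_j(x)=(\rho_j-\alpha)x,\qquad V_j(x)=|x|,\qquad w\equiv0\tag{13}$$
satisfies Assumptions 2 and 3 with $\mu=1$.

**Theorem 2 (Main result).** *Let Assumption 1 hold.*

*(a) Let Assumptions 2 and 3 hold with $\mu=1$, and let $r^*<\xi<1$. Then $A3$, with the canonical ladder, $H=1$ and suitable $K,T$, is stable with rate $\xi$. Its buffer size satisfies*
$$\Lambda\le C\Big(1+\log\frac1{\xi-r^*}\Big).$$

*(b) On the plant (13), every admissible scheme satisfies $\mathbf E|x_k|\ge c\,(r^*)^k|x_0|$ for all $k$, all deterministic $x_0$ and all $d\ge0$. Hence none is stable with a rate below $r^*$, and none is stable if $r^*\ge1$.*

*(c) In the i.i.d. case, suppose that $\pi_0>0$ and*
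$$r^*<r_B:=\sum_n\pi_n\min\big(\{\alpha\}\cup\{\rho_j:\eta_j\le n\}\big).$$
*If an admissible scheme with buffer size $\Lambda\ge1$ is stable with rate $\xi$ on (13), then $\xi\ge r^*+e^{-C'\Lambda}$.*

*The positive constants $C,c,C'$ depend only on the data.*

*Proof:* See Appendix D. ∎

Thus, for $\mu=1$, every plant satisfying the assumptions with given data can be stabilised by an admissible scheme if and only if $r^*<1$. In (c), $r_B$ is the rate obtained on (13) by applying the best affordable law without buffering.

**Remark 2.** If the test of [8] succeeds for $A1$ or $A2$, that algorithm stabilises (13), so $r^*<1$ by (b). The new stability region therefore contains the old one. The proofs of (b) and (c) rest on pathwise inequalities, so they also cover schedulers that know the future resources.

**Remark 3.** Necessity is meant in the worst case for the given data; an individual plant may do better. Also, the constants in (4) that our proof provides can be large when $\xi$ is close to $r^*$, because the frames are then long.

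### C. Control laws without a common Lyapunov function

Let $\omega^{(j)}$ be the rule that computes $\lfloor n/\eta_j\rfloor$ inputs of law $j$ and no others. Define
$$R_j(z)=\operatorname{spr}\mathcal T_{\omega^{(j)}}(z),\qquad r^\circ=\max_{\underline\rho\le z\le\alpha}\ \min_{1\le j\le L}R_j(z).\tag{14}$$
The number $r^\circ$ does not involve $\mu$.

**Theorem 3.** *Let Assumptions 1–3 hold with any $\mu\ge1$. If $r^\circ<\xi<1$, then $A3$, with a suitable ladder and suitable $H,K,T$, is stable with rate $\xi$. If every $\eta_j$ divides every $n(s)$, then $r^\circ=r^*$.*

*Proof:* See Appendix E. ∎

Under the divisibility condition, $r^*<1$ is therefore the exact worst-case condition for every $\mu$. The parameters of the algorithm, including its buffer size, may depend on $\mu$. Without divisibility we do not claim that $r^\circ<1$ is necessary.

### D. Closed form for two control laws

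**Corollary 1.** *In the i.i.d. case, let $L=2$, $\eta_1=1$, $\eta_2=\eta\ge2$ and $0<\rho_2<\rho_1<\alpha$. Put $z_c=(\rho_1^\eta/\rho_2)^{1/(\eta-1)}$ and*
$$R_1(z)=z\sum_n\pi_n\Big(\frac{\rho_1}z\Big)^n,\qquad R_{\rm mix}(z)=z\sum_n\pi_n\Big(\frac{\rho_2}z\Big)^{\lfloor n/\eta\rfloor}\Big(\frac{\rho_1}z\Big)^{n\bmod\eta}.$$
*Then*
$$r^*=\begin{cases}\max\{\rho_2,\ R_{\rm mix}(\rho_1),\ R_{\rm mix}(\alpha)\},&\alpha\le z_c,\\ \max\{\rho_2,\ R_{\rm mix}(\rho_1),\ R_{\rm mix}(z_c),\ R_1(\alpha)\},&\alpha>z_c.\end{cases}\tag{15}$$

*Proof:* For $z\in[\rho_2,\rho_1]$, a coarse input cannot decrease $\psi$ and a fine input cannot increase it. So $\omega^{(2)}$ is optimal there, and $R(\rho_2)=\rho_2$. For $z\ge\rho_1$ it is optimal to spend all units. Exchanging $\eta$ coarse inputs for one fine input multiplies $\psi$ by $(z/z_c)^{\eta-1}$, and $z_c>\rho_1$. Hence the allocation of $A2$ is optimal for $\rho_1\le z\le z_c$, and that of $A1$ for $z\ge z_c$. Now apply (8). ∎

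For $\alpha>z_c$ the scheduler has a simple description. As the buffer fills, it computes only coarse inputs, then the mixture used by $A2$, then only fine inputs, and finally nothing.

## VI. Numerical examples

**Example 1.** The data in [8, Section VI] are $\pi_0=0.6$, $\pi_1=\dots=\pi_4=0.1$, $\rho_1=0.9$ and $\rho_2=0.45$. By (15), the limiting open-loop bound is the root above $1$ of
$$0.6\alpha+0.135+0.06075/\alpha=1\qquad(\eta=2),$$
$$0.6\alpha+0.09+0.081/\alpha+0.0729/\alpha^2+0.06561/\alpha^3=1\qquad(\eta=3).$$

| Cost of the fine law | Bound on $\alpha$ in [8] | Exact limit (rounded) |
|---|---|---|
| $\eta=2$ | 1.3527 | 1.3676 |
| $\eta=3$ | 1.266 | 1.287 |

The gain is small for these data, and Theorem 2(b) shows that no admissible scheme can guarantee more.

**Example 2.** Let $0<\epsilon\le1/3$, $\pi_0=\epsilon$, $\pi_2=1-\epsilon$, $\eta=2$, $\rho_1=1$, $\rho_2=1-\epsilon$ and $\alpha>1$. For $A2$ the matrix $\Phi\Pi$ has rank one and spectral radius $\epsilon\alpha+(1-\epsilon)^2$. The test of [8] thus requires
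$$\alpha<2-\epsilon.$$
For $A1$ the test always fails, since all gains are at least $1$.

Here $z_c=1/(1-\epsilon)$, and $R_{\rm mix}(z)=\epsilon z+(1-\epsilon)^2<1$ for $z\le z_c$. Also $R_1(z)=\epsilon z+(1-\epsilon)/z$. By (15), $r^*<1$ exactly when
$$\alpha<(1-\epsilon)/\epsilon.$$
For $\epsilon=0.01$ the limit rises from $1.99$ to $99$, and the ratio is unbounded as $\epsilon\to0$. Both laws are needed. By Theorem 2(b), the coarse law alone cannot stabilise (13), and the fine law alone requires $\alpha<2-\epsilon$.

The divisibility condition holds, so Theorem 3 gives the same region for every $\mu$. For instance, take $f(x,u)=\alpha x+u$ on $\mathbb R^2$ and $\kappa_j(x)=(F_j-\alpha I)x$, where
$$F_1=\rho_1\begin{bmatrix}1&\mu\\0&0\end{bmatrix},\qquad F_2=\rho_2\begin{bmatrix}0&0\\\mu&1\end{bmatrix}.$$
Assumptions 2 and 3 hold with $V_1=|x(1)|+\mu|x(2)|$ and $V_2=\mu|x(1)|+|x(2)|$. The product $F_1F_2$ has the eigenvalue $\rho_1\rho_2\mu^2$. When this exceeds $1$, no Lyapunov function is nonincreasing under both laws.

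## VII. Conclusion

With a common Lyapunov function, the worst-case stability limit of admissible E-SAC schemes is $r^*<1$, and a threshold scheduler approaches the optimal rate with a logarithmic buffer. Under a divisibility condition, the limit is unchanged when the laws have separate comparable Lyapunov functions. The exact limit for $\mu>1$ without that condition remains open, as does the smallest disturbance gain achievable at a given rate.

## Appendix

### A. Proof of Theorem 1

Let $M=\max(1,\bar\sigma)^{T/p}$ and $\bar\delta=\sup_t\|\delta_t\|_p$. Fix $k\in T\mathbb N_0$ and let $Q_k$ be the product in (10). If $\beta_t=1$ throughout the frame, iterate (9) from $k$. Otherwise iterate it from an instant of the frame at which $\beta_t=0$. In both cases
$$U_{k+T}\le Q_k^{1/p}U_k+M\Big(D^{1/p}+\sum_{t=k}^{k+T-1}\delta_t\Big).$$
Since $U_k$ is $\mathcal F_k$-measurable, (10) gives $\mathbf E\{Q_kU_k^p\}\le\xi^T\mathbf EU_k^p$. Minkowski's inequality and induction yield
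$$\|U_k\|_p\le\xi^{k/p}\|U_0\|_p+\frac{M(D^{1/p}+T\bar\delta)}{1-\xi^{T/p}},\qquad k\in T\mathbb N_0.$$
For $0\le t<T$, (9) gives $\|U_{k+t}\|_p\le M(\|U_k\|_p+T\bar\delta)$, and $\xi^k\le\xi^{-T}\xi^{k+t}$. Taking $p$-th powers proves the claim. ∎

### B. Proof of Lemma 1

The bound for $\beta_k=0$ follows from (2).

Suppose that $u_k$ is a stored input of law $j$. Let $t\le k$ be the last instant at which Step 3 set $\chi\leftarrow x_t$. The buffer was nonempty on entering Step 3 at each time $t+1,\dots,k$, since otherwise there would have been a later such instant. In particular $t>k-T$, and $u_t,\dots,u_k$ are consecutive stored inputs. Therefore $u_k=\kappa_j(\hat x_k)$, where $\hat x_t=x_t$ and $\hat x_{i+1}=f(\hat x_i,u_i)$.

If $w\equiv0$, then $\hat x_k=x_k$, and (9) follows from (2) and (3), for stored and zero inputs alike.

Otherwise let $c_f$ and $c_V$ be the Lipschitz constants in Assumption 3. The prediction error satisfies
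$$e_k:=|x_k-\hat x_k|\le\sum_{i=t}^{k-1}c_f^{\,k-1-i}|w_i|.$$
Applying (3) at $\hat x_k$, we obtain
$$\begin{aligned}V_j(x_{k+1})^{1/p}&\le V_j(f(\hat x_k,u_k))^{1/p}+c_V(c_fe_k+|w_k|)\\&\le\rho_j^{1/p}V_j(x_k)^{1/p}+c_V\big((\rho_j^{1/p}+c_f)e_k+|w_k|\big).\end{aligned}$$
If $j\ne j_k$, use also $V_j\le\mu V_{j_k}$. This gives (9). If no stored input is applied, then $j_{k+1}=j_k$ and $U_{k+1}\le\alpha^{1/p}U_k+c_V|w_k|$. ∎

### C. Proof of Lemma 2

In the nominal run, let $b_t$ be the number of inputs left after $t$ steps, and let $a(t)$ be the allocation at time $t$. Set $o_t=1$ if Step 4 finds the buffer empty, and $o_t=0$ otherwise. Then $b_0=0$ and
$$b_{t+1}=b_t+\#a(t)-1+o_t.$$
We credit each gain when its input is computed, by setting
$$W_t=\prod_{\tau<t}\Big(\alpha^{o_\tau}\prod_j\rho_j^{a_j(\tau)}\Big).$$
This is $G_t$ times the gains of the $b_t$ waiting inputs. Hence $G_t\le\underline\rho^{\,-b_t}W_t$.

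Define one potential for each price:
$$Y_t^\ell=\gamma_\ell z_\ell^{-b_t}W_t,\qquad\gamma_0=1,\qquad\gamma_\ell=\gamma_{\ell-1}(z_\ell/z_{\ell-1})^{(2\ell-1)K}.$$
Direct substitution gives
$$Y_{t+1}^\ell=Y_t^\ell\,\psi(z_\ell,a(t))\,(\alpha/z_\ell)^{o_t},\tag{16}$$
$$Y_t^\ell/Y_t^{\ell-1}=(z_\ell/z_{\ell-1})^{(2\ell-1)K-b_t}\qquad(\ell\ge1).\tag{17}$$
If $o_t=1$, then $a(t)=0$ and the multiplier in (16) equals $\alpha$. In every case the multiplier is at most $\Gamma$.

Let $J_t=\sum_{\ell=0}^mY_t^\ell v_\ell(s_t)$, and consider a block that starts at time $k$ in zone $i$. Call an index $\ell$ *negligible* in the following three cases, each bounded using (17).

- If $\ell>i$, then $b_k<2iK\le2(\ell-1)K$, so $Y_k^\ell\le\vartheta^KY_k^{\ell-1}$.
- If $\ell<i-1$, then $b_k\ge2(i-1)K\ge2(\ell+1)K$, so $Y_k^\ell\le\vartheta^KY_k^{\ell+1}$.
- If $\ell\ge1$ and $b_k<H$, then $Y_k^\ell\le\vartheta^{K-H}Y_k^{\ell-1}$.

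Every potential is at most $J_k$. A negligible index therefore satisfies
$$Y_{k+H}^\ell v_\ell(s_{k+H})\le\bar v\,\Gamma^H\vartheta^{K-H}J_k.$$

Any other index belongs to $\{i-1,i\}$, and has $\ell=0$ or $b_k\ge H$. If $\ell=0$, then $\alpha/z_\ell=1$. If $b_k\ge H$, then $o_t=0$ throughout the block. In either case the last factor of (16) equals $1$. The rule $\omega_i$ is fixed during the block, so Assumption 1 and (11) give
$$\mathbf E\{Y_{k+H}^\ell v_\ell(s_{k+H})\mid\mathcal F_k\}=Y_k^\ell\,\big(\mathcal T_{\omega_i}(z_\ell)^Hv_\ell\big)(s_k)\le\lambda Y_k^\ell v_\ell(s_k).$$

Summing over $\ell$, we find
$$\mathbf E\{J_{k+H}\mid\mathcal F_k\}\le\big(\lambda+(m+1)\bar v\,\Gamma^H\vartheta^{K-H}\big)J_k.$$
Finally, $J_0\le(m+1)\bar v$ and $G_T\le Y_T^m/\gamma_m\le J_T/\gamma_m$. This proves (12) with $C=(m+1)\bar v/\gamma_m$. ∎

### D. Proof of Theorem 2

*(a)* For the canonical ladder, $\mathcal T_{\omega_i}(z_\ell)=\mathcal T(z_\ell)$ for every pair in (11). This matrix is irreducible. Let $v_\ell$ be its positive right Perron vector, scaled to have smallest entry $1$. Then (11) holds with $H=1$, $\lambda=r^*$ and a bound $\bar v$ that depends only on the data.

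Let $K$ be the least positive integer such that
$$(m+1)\bar v\,\Gamma\vartheta^{K-1}\le(\xi-r^*)/2.$$
Then $\Lambda=2mK+N_{\max}$ has the stated size. By Lemma 2, for all large $T$,
$$\mathbf E\{G_T\mid s_0\}\le C\big((\xi+r^*)/2\big)^T\le\xi^T.$$
Each frame starts with an empty buffer. Since $\mu=1$, the product in (10) is either zero or equal to $G_T$ evaluated on the resources of that frame. Assumption 1 thus gives (10). Lemma 1 and Theorem 1 yield (4).

*(b)* Fix $k$ and $z\in[\underline\rho,\alpha]$. Let $a_j(t)$ count the inputs of law $j$ that are applied before time $k$ and charged to $t$. Then $a(t)\in\mathcal A_{\bar N_t}$, because $N_t\le\bar N_t$. Let $O_k$ count the uncharged inputs before time $k$.

On (13), an input of law $j$ multiplies the state by $\rho_j$, and an uncharged input multiplies it by $\alpha$. Consequently
$$|x_k|=|x_0|\,(\alpha/z)^{O_k}\prod_{t<k}\psi(z,a(t))\ \ge\ |x_0|\prod_{t<k}\psi^*(z,\bar N_t).\tag{18}$$
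Choose $z$ with $R(z)=r^*$. Let $v$ be the positive right Perron vector of $\mathcal T(z)$ with largest entry $1$, and let $c$ be its smallest entry. Then
$$\mathbf E\Big\{\prod_{t<k}\psi^*(z,\bar N_t)\ \Big|\ s_0\Big\}=(\mathcal T(z)^k\mathbf 1)(s_0)\ge(\mathcal T(z)^kv)(s_0)\ge c\,(r^*)^k.$$
This proves the lower bound. If (4) holds, divide it by $|x_0|$ and let $|x_0|\to\infty$. We obtain $c(r^*)^k\le C_1\xi^k$ for all $k$, so $\xi\ge r^*$.

*(c)* At least one of the following holds.

- (i) Some $z<\alpha$ has $R(z)=r^*$. In this case put $n_0=0$.
- (ii) The price $z=\alpha$ has $R(z)=r^*$, and there is $n_0$ with $\pi_{n_0}>0$ such that every minimiser of $\psi(\alpha,\cdot)$ on $\mathcal A_{n_0}$ has $\#a\ge2$.

Indeed, if both fail, then $r^*=R(\alpha)$ and each minimum in $R(\alpha)$ is attained with at most one input. This would give $r^*=r_B$.

Divide time into windows of length $F=\Lambda+1$, and let $k$ be a multiple of $F$. Call a window *marked* if $\bar N_t=n_0$ throughout it. We claim that each marked window before $k$ improves (18) by a factor of at least $1+\varepsilon$, where $\varepsilon>0$ depends only on the data.

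In case (i), nothing is charged to a marked window, so at most $\Lambda$ of the $F$ inputs applied in it are charged at all. An uncharged input contributes the factor $\alpha/z>1$.

In case (ii), suppose that $\#a(t)\ge2$ throughout a marked window. Then at least $2F$ inputs are charged to it, and at most $F-1$ of them are applied before its last instant. More than $\Lambda$ remain, which violates the buffer size. So some $a(t)$ in the window is not a minimiser. The claim follows because $\mathcal A_{n_0}$ is finite.

Put $y=\pi_{n_0}\psi^*(z,n_0)>0$. The resources in different windows are independent, so
$$\mathbf E|x_k|\ge|x_0|\big((r^*)^F+\varepsilon y^F\big)^{k/F}.$$
As in (b), it follows that $\xi^F\ge(r^*)^F+\varepsilon y^F$. Since $r^*\le\xi<1$, we have $\xi^F-(r^*)^F\le F(\xi-r^*)$. Therefore $\xi-r^*\ge\varepsilon y^F/F\ge e^{-C'\Lambda}$ for a suitable $C'$. ∎

### E. Proof of Theorem 3

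Choose $r^\circ<r_1<r_2<\xi$. The functions $R_j$ are continuous, so we can choose prices such that each $R_j$ varies by less than $r_1-r^\circ$ on each $[z_i,z_{i-1}]$. For $i\le m$, let $\omega_i=\omega^{(j)}$, where $j$ minimises $R_j(z_i)$. Then $\operatorname{spr}\mathcal T_{\omega_i}(z_\ell)<r_1$ for $\ell\in\{i-1,i\}$.

The same bound holds for $\mathcal T_{\omega_{m+1}}(z_m)=\underline\rho P$. Indeed, $\psi(\underline\rho,a)\ge\underline\rho$ for every $a$, which implies $r^\circ\ge\underline\rho$.

Only finitely many matrices are involved. By Gelfand's formula we can choose $H$ so large that (11) holds with $v_\ell=\mathbf 1$ and $\lambda=r_1^H$, and also $2\mu r_1^H\le r_2^H$. Next choose $K\ge H$ with $(m+1)\Gamma^H\vartheta^{K-H}\le r_1^H$.

All inputs computed in one block belong to one law, and inputs are applied in the order of their computation. A frame with $\beta_t\equiv1$ therefore contains at most $T/H$ changes of law, including a possible change at its first stored input. By Lemma 2, the left side of (10) is at most
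$$\mu^{T/H}\,C\,(2r_1^H)^{T/H}\le C\,r_2^T.$$
This is at most $\xi^T$ for a large multiple $T$ of $H$. Lemma 1 and Theorem 1 now give (4), because $V(x_k)\le\mu U_k^p$ and $U_0^p=V(x_0)$.

Finally, assume divisibility and fix $z$. Let $j$ minimise $(\rho_j/z)^{1/\eta_j}$, and call the minimum $y$. Since $z\ge\underline\rho$, we have $y\le1$. For $n=n(s)$ and $a\in\mathcal A_n$,
$$\psi(z,a)\ge z\,y^{\sum_ia_i\eta_i}\ge z\,y^n=\psi(z,\omega^{(j)}(n)).$$
Thus $R_j(z)=R(z)$. Every other $R_i(z)$ is at least $R(z)$, by monotonicity of the spectral radius of nonnegative matrices. Hence $r^\circ=r^*$. ∎
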